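# Lifted Variables Fixed in Advance, and the Lasserre Rank of Bounded-Pitch Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg enforce all valid set-covering inequalities of fixed pitch with polynomially many lifted variables, chosen by inspecting the constraint matrix. We determine the cost of choosing them in advance. Suppose the lifted variables depend only on the dimension $n$ and the pitch $k$, where $2\le k\le n$, and each lifted constraint is derived from a bounded number of rows. Then $2^{\Theta(\sqrt{kn})}$ variables are necessary and sufficient.

The Lasserre procedure attains this up to a logarithmic factor in the exponent: the worst-case Lasserre rank of a set-covering inequality of pitch at most $k$ is $\Theta(\sqrt{kn})$. In particular the full-circulant inequality has rank $\Theta(\sqrt n)$. If rows are only multiplied by a fixed list of nonnegative functions, pitch 2 already requires $2^{\Omega(n)}$ of them.

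## 1 Introduction

Let

$$\mathcal F=\{x\in\{0,1\}^n : Ax\ge b\}$$

be nonempty, where the entries of $A$ lie in $\{0,1,\dots,\Delta\}$ and $b$ is integral. This is a *covering problem*. It is a *set-covering problem* when $\Delta=1$ and $b$ is a vector of 1s. The *pitch* of a valid inequality $a^Tx\ge a_0$, with $a\ge0$ and $a_0>0$, is the least $k$ such that its $k$ smallest positive coefficients sum to at least $a_0$.

Bienstock and Zuckerberg [BZ04] proved that, for fixed $k$, a lifted formulation of polynomial size implies all valid inequalities of pitch at most $k$ for a set-covering problem. Their $\Sigma^k$-algorithm departs from the Sherali-Adams and Lasserre procedures in two ways. Its variables correspond to complicated subsets of $\{0,1\}^n$, and the choice of these subsets depends on $A$.

Would the first idea be enough? That is, could one small family of subsets serve for all matrices? To pose the question precisely, call a linear space $\mathcal W$ of real functions on $\{0,1\}^n$ a *lifting* if it contains $1,x_1,\dots,x_n$. A point $z$ lifts to the functional $F\mapsto F(z)$ on $\mathcal W$, which is a vector of $\dim\mathcal W$ variables. For a set $I$ of rows, let $\mathcal K_I$ be the convex hull of the lifts of the 0-1 points satisfying those rows. Define

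$$\mathcal R^r(\mathcal W,A)=\{(L(x_1),\dots,L(x_n)) : L\in\mathcal K_I\ \text{ whenever } |I|\le r\}.$$

This relaxation imposes every convex constraint on the lifted variables that $r$ rows can justify, regardless of computational cost. Some bound on $r$ is needed, since using all rows at once gives $conv(\mathcal F)$.

Each constraint of the Sherali-Adams, Lasserre and $\Sigma^k$ procedures is justified by a single row. Hence, by [BZ04], $r=1$ and polynomial dimension suffice for fixed pitch if $\mathcal W$ may depend on $A$. Otherwise we have:

**Theorem 1.1** *There are a constant $C$, and constants $c_r>0$ for $r\ge1$, such that the following hold for all $2\le k\le n$.*

*(a) Let $\mathcal W$ be a lifting. Suppose that $\mathcal R^r(\mathcal W,A)$ satisfies all valid inequalities of pitch $\le k$, for every set-covering problem with $n$ variables and at most $n^{k-1}$ rows. Then $\dim\mathcal W\ge 2^{c_r\sqrt{kn}}$.*

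*(b) There is a lifting $\mathcal W$, spanned by at most $2^{C\sqrt{kn}}$ monomials, such that $\mathcal R^1(\mathcal W,A)$ satisfies all valid inequalities of pitch $\le k$, for every set-covering problem with $n$ variables.*

Part (b) counts variables only. The next theorem supplies an explicit semidefinite relaxation with $2^{O(\sqrt{kn}\log(2n/k))}$ variables, and it also handles general coefficients. Logarithms are to base 2.

**Theorem 1.2** *Let $n$ exceed an absolute constant, and let $k,\Delta$ be positive integers, not both 1. Over all covering problems with $n$ variables and entries at most $\Delta$, the largest Lasserre rank of a valid inequality of pitch $\le k$ is*

$$\Theta\Big(\min\big\{n,\ \sqrt{n(k+\log\Delta)}\big\}\Big),$$

*with absolute implied constants. For the full-circulant system $\sum_{j\ne i}x_j\ge1$ $(1\le i\le n)$, the inequality $\sum_jx_j\ge2$ has Lasserre rank $\Theta(\sqrt n)$.*

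The upper bound does not depend on the number of rows, or on the precision of the coefficients of the inequality. The last statement answers, up to a constant factor, the question that ends the Appendix of [BZ04]. The previous bounds were $\Omega(\sqrt n)$ [K19] and $O(\sqrt n\log n)$ [KPW21].

Bienstock and Zuckerberg also ask how much positive-semidefiniteness adds to a lifting procedure. Their pitch theorem does not need it, but with fixed variables it matters greatly. Let $\mathcal H$ be a finite family of nonnegative functions on $\{0,1\}^n$. Let $\mathcal M(\mathcal H,A)$ consist of the means of all probability measures $\mu$ on $\{0,1\}^n$ such that

$$\mathbb E_\mu\,[\,h(x)(A_ix-b_i)\,]\ge0\qquad\text{for all } h\in\mathcal H \text{ and all rows } i.$$

**Theorem 1.3** *Let $n\ge2$. Suppose that $\mathcal M(\mathcal H,A)$ satisfies all valid inequalities of pitch 2, for every set-covering problem with $n$ variables and at most $n$ rows. Then $|\mathcal H|\ge\big((3/2)^{\lfloor n/2\rfloor}-1\big)/n$.*

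When $\mathcal H$ consists of the products of $t$ literals, $\mathcal M$ is level $t$ of the procedure $\hat S$, for which [BZ04] proves a linear rank bound. Theorem 1.3 shows that no other fixed choice of multipliers avoids exponential size.

Theorem 1.3 is proved in Section 3, the upper bounds in Section 4, and the remaining lower bounds in Section 5.

## 2 Background

Write $E_n=\{1,\dots,n\}$, $x(S)=\sum_{j\in S}x_j$, $x_B=\prod_{j\in B}x_j$, and $g_i(x)=A_ix-b_i$. Identities in $x$ are understood on $\{0,1\}^n$. The degree of a function is that of its multilinear representation.

Following [L03], level $t$ of the Lasserre procedure uses the linear functionals $L$, on functions of degree at most $2t+2$, that satisfy

$$L(1)=1,\qquad L(p^2)\ge0\ \ (\deg p\le t+1),\qquad L(p^2g_i)\ge0\ \ (\deg p\le t).$$

The *Lasserre rank* of an inequality is the least $t$ at which it holds for all the vectors $(L(x_1),\dots,L(x_n))$.

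### 2.1 Earlier work

The pitch theorem has been given simpler proofs in [M20], [FHW21] and [BZ18]. All three choose their variables using the constraints.

For the full circulant, [BZ04] conjectured that the Lasserre rank grows with $n$, and reported experiments suggesting at least $n/4$. Growth was proved in [KLM20], and the two bounds quoted above followed. Those papers treat particular symmetric systems. We know of no earlier sublinear upper bound for arbitrary set-covering problems, even at pitch 2.

For constraint satisfaction, [CLRS16] and [LRS15] show that the Sherali-Adams and Lasserre procedures are essentially as strong as any polynomial-size linear and semidefinite formulations, respectively. There the instance enters through the objective. Here it enters through the constraints, and small formulations exist for every individual instance.

Several of our techniques come from query and communication complexity. Multiplying polynomials of degree about $\sqrt{n/i}$ to obtain zeros at $i=1,2,\dots$ is a device from small-error quantum search [BCWZ99]; see also [S20]. Sparsification by sampling is from [BS92]. Section 5.3 adapts Sherstov's pattern matrix method [S11], which gives one proof of Razborov's bound for symmetric predicates [R03]. Approximate degree was applied to Lasserre rank in [K19].

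### 2.2 Results that we use

If $F$ has degree $d$, its average over the points of weight $s$ is a polynomial in $s$ of degree at most $d$.

We need two classical facts about a univariate polynomial $v$ of degree $d$. If $v\ge0$ on $[\alpha,\beta]$, where $\alpha<\beta$, then $v=\sigma_1+(s-\alpha)(\beta-s)\sigma_2$, with $\sigma_1,\sigma_2$ sums of squares of polynomials of degree at most $d$ (Markov-Lukács). If $|v|\le1$ on $[0,n]$, then $|v(-n)|\le 6^d$ (Chebyshev).

**Theorem 2.1** ([P92], [NW99]) *There is $\kappa>0$ with the following property. Let $0\le\ell<\ell'\le N/2$ be integers with $\ell'-\ell\le2$. If a polynomial $p$ maps $\{0,\dots,N\}$ into $[0,1]$, with $p(\ell)=0$ and $p(\ell')\ge2/3$, then $\deg p\ge\kappa\sqrt{(\ell+1)N}$.*

**Theorem 2.2** ([BCWZ99]) *Let $2^{-n}\le\epsilon\le1/3$. A function on $\{0,1\}^n$ that is everywhere within $\epsilon$ of the indicator of the origin has degree $\Omega(\sqrt{n\log(1/\epsilon)})$.*

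**Theorem 2.3** ([KW15]) *Let $\mathcal U,\mathcal V$ be families of subsets of $E_N$ with $|U\cap V|\ne1$ for all $U\in\mathcal U$, $V\in\mathcal V$. Then $\mathcal U\times\mathcal V$ contains at most $2^N$ disjoint pairs.*

## 3 New results

### 3.1 Preliminaries

**Lemma 3.1** *An affine function $f$ is nonnegative on $\mathcal R^r(\mathcal W,A)$ if and only if*

$$f=\sum_{|I|\le r}F_I,$$

*where each $F_I\in\mathcal W$ is nonnegative at all 0-1 points satisfying the rows in $I$.*

*Proof.* The cones generated by the $\mathcal K_I$ are polyhedral, so the dual of their intersection is the sum of their duals. Every nonzero $L$ in the intersection has $L(1)>0$, and can be scaled to lie in all the $\mathcal K_I$. ■

Our set-covering lower bounds use one family of examples. For $S\subseteq E_n$ and $2\le k\le|S|$, the *threshold system* $\mathrm{Th}(S,k)$ is

$$x(S\setminus T)\ge1\qquad(T\subseteq S,\ |T|=k-1).$$

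The inequality $x(S)\ge k$ is valid for it and has pitch $k$. The full circulant is $\mathrm{Th}(E_n,2)$.

### 3.2 Example: a fixed list of multipliers

*Proof of Theorem 1.3.* Apply Farkas' lemma to $\mathrm{Th}(S,2)$. We obtain numbers $\lambda^S_{h,i}\ge0$ such that, at every 0-1 point,

$$x(S)-2\ \ge\ \sum_{h\in\mathcal H}\sum_{i\in S}\lambda^S_{h,i}\,h(x)\,\big(x(S\setminus\{i\})-1\big).\tag{1}$$

Put $\lambda^S_{h,i}=0$ for $i\notin S$. Say that $(h,i)$ *covers* $(S,x)$ if $\lambda^S_{h,i}>0$, $h(x)>0$ and $x_i=0$.

If $x(S)=0$, the right-hand side of (1) is negative, so some pair covers $(S,x)$. If $x(S)=2$, the left-hand side is zero and every term on the right is nonnegative. A covering pair would give a positive term, so none exists.

Let $N=\lfloor n/2\rfloor$, and identify $2N$ of the indices with $E_N\times\{1,2\}$. For $U,V\subseteq E_N$ with $U\ne\emptyset$, take $S=U\times\{1,2\}$ and let $x$ be the incidence vector of $V\times\{1,2\}$. Then $x(S)=2|U\cap V|$.

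The pairs $(U,V)$ covered by a given $(h,i)$ form a product family to which Theorem 2.3 applies. All $3^N-2^N$ disjoint pairs with $U\neq\emptyset$ are covered. Therefore $n|\mathcal H|\,2^N\ge3^N-2^N$. ■

## 4 Main construction

Throughout this section, $a^Tx\ge1$ is a valid inequality of pitch at most $k$, with support $S$. Put

$$f=a^Tx-1,\qquad s=x(S),\qquad \nu=|S|.$$

Call $B\subseteq S$ *deficient* if $a(B)<1$. A deficient set has fewer than $k$ elements.

### 4.1 Outline of the proof

The exact indicators of the deficient sets would prove the inequality, but they have degree $\nu$. We replace them by functions $x_B\,q(s-|B|)^2$, for a suitable polynomial $q$.

These are exact when $s$ is small, which is where the inequality can be tight. When $s$ is larger the inequality has slack at least $1/k$, and this pays for the errors. The total error can be bounded by a polynomial in $s$ alone, although neither $A$ nor $a$ is symmetric. Thus the last step is univariate.

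### 4.2 Some basic properties

**Proposition 4.1** *(i) For each deficient $B$ there is a row $i$ with $g_i(x)\le\Delta\,x(S\setminus B)-1$ on $\{0,1\}^n$.*

*(ii) If $k\le\nu$, there is $\theta\ge1/k$ with $f\ge\theta(s-k)$ on $\{0,1\}^n$.*

*Proof.* (i) The incidence vector $z$ of $B\cup(E_n\setminus S)$ violates $a^Tx\ge1$, so it violates some row $i$. By integrality $g_i(z)\le-1$. Since $0\le A_{ij}\le\Delta$, we have $g_i(x)\le g_i(z)+\Delta\,x(S\setminus B)$.

(ii) Let $J$ index the $k$ smallest positive coefficients, and let $\theta$ be the largest of these. Then $k\theta\ge a(J)\ge1$, and

$$\sum_{j\in S}(a_j-\theta)x_j\ \ge\ \sum_{j\in J}(a_j-\theta)\ \ge\ 1-k\theta.\qquad ■$$

**Lemma 4.2** *For $1\le i\le n$ there is a polynomial $p_i$ of degree at most $2.1\sqrt{n/i}$, all of whose roots are real and positive, such that*

$$p_i(0)=1,\qquad p_i(i)=0,\qquad p_i(u)^2\le\frac1{1+u/i}\quad(0\le u\le n).$$

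*Proof.* Let $\omega$ be the least odd integer with $\omega\ge\pi\sqrt{n/i}$. Put $M=i/\sin^2(\pi/\omega)$, so that $M\ge n$. Since $\omega$ is odd,

$$p_i(M\sin^2\phi)=\frac{\sin\omega\phi}{\omega\sin\phi}$$

defines a polynomial of degree $(\omega-1)/2\le2.1\sqrt{n/i}$, with $p_i(0)=1$. Its roots are $M\sin^2(j\pi/\omega)$ for $1\le j\le(\omega-1)/2$. The smallest is $i$.

For $0\le u\le i$, factoring over the roots gives $0\le p_i(u)\le1-u/i$, which suffices. For $i\le u\le n$, the bound $\omega\sin(\pi/\omega)\ge2$ gives

$$p_i(u)^2\le\frac{M}{\omega^2u}\le\frac{i}{4u}\le\frac1{1+u/i}.\qquad ■$$

Set $K=k+\lceil\log\Delta\rceil+1$. When $K\le n$, define

$$q=\Big(\prod_{i=1}^Kp_i\Big)^5 .$$

Then $q(0)=1$, $q(1)=\dots=q(K)=0$, and $\deg q\le21\sqrt{Kn}$. Define also the polynomials

$$D_j(s)=\binom sj q(s-j)^2,\qquad R(s)=1-\sum_{j=0}^{K-1}D_j(s),\qquad \Lambda(s)=\sum_{j=0}^{k-1}(s-j)D_j(s).$$

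**Lemma 4.3** *Both $R$ and $\Lambda$ vanish at $0,1,\dots,K-1$. For real $s\in[K,n]$,*

$$R(s)\ge\frac12,\qquad 0\le\Lambda(s)\le\frac1{4k\Delta}.$$

*Proof.* For integers $0\le s,j<K$, the value $D_j(s)$ is 1 if $s=j$ and 0 otherwise. This gives the first claim.

Now let $s\in[K,n]$ and $j<K$. Put $u=s-j\ge1$ and $w=\prod_{i=1}^K(1+u/i)$. Then

$$\binom sj=\prod_{i=1}^j(1+u/i)\le w,\qquad q(u)^2\le w^{-5}.$$

Thus $0\le D_j(s)\le w^{-4}$. Since $w\ge K+1$, we get $R(s)\ge1/2$.

If $j<k$, then $u\ge\lceil\log\Delta\rceil+2$. The first $\lceil\log\Delta\rceil+2$ factors of $w$ are then at least 2, so $w\ge4\Delta$. Also $w\ge u$ and $w\ge k$. Hence $uD_j(s)\le w^{-3}\le1/(4\Delta k^2)$. Summing over $j<k$ finishes the proof. ■

**Lemma 4.4** *Let $K<\nu$. Suppose a polynomial $P$ vanishes at $0,\dots,K-1$ and is nonnegative on $[K,\nu]$. Then $P(x(S))$ is a sum of squares of functions of degree at most $\deg P+2$.*

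*Proof.* Write $P(s)=\binom sKv(s)$. Then $v\ge0$ on $[K,\nu]$, so $v=\sigma_1+(s-K)(\nu-s)\sigma_2$ as in Section 2.2. With $B$ ranging over the $K$-subsets of $S$,

$$\binom sK=\sum_Bx_B,\qquad \binom sK(s-K)(\nu-s)=\sum_B\sum_{j\in S\setminus B}\sum_{l\in S}x_Bx_j(1-x_l).$$

Every summand is 0-1 valued, hence its own square, and has degree at most $K+2$. ■

### 4.3 Proof of the upper bound in Theorem 1.2

Let $\mathcal C_t$ be the convex cone generated by the functions $p^2$ and $p^2g_i$ with $\deg p\le t$. If $f\in\mathcal C_t$, the inequality has Lasserre rank at most $t$.

An affine function that is nonnegative on $\{0,1\}^n$ is a nonnegative combination of $1$, the $x_j$ and the $1-x_j$. It is therefore a sum of squares of affine functions. By Proposition 4.1(i),

$$p^2\,\big(\Delta\,x(S\setminus B)-1\big)\in\mathcal C_{\deg p+1}\qquad\text{for every deficient } B.\tag{2}$$

First let $\delta_B=x_B\prod_{j\in S\setminus B}(1-x_j)$. Then

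$$f=\sum_{B\subseteq S}(a(B)-1)\delta_B,\qquad -\delta_B=\delta_B^2\,(\Delta\,x(S\setminus B)-1).$$

Hence $f\in\mathcal C_{\nu+1}$. This gives the bound $O(n)$. It also gives $O(\sqrt{Kn})$ when $\nu\le K$.

Assume now that $K<\nu$. Put $t=2\deg q+K+2\le45\sqrt{Kn}$, and write $F\succeq F'$ when $F-F'\in\mathcal C_t$. For $B\subseteq S$ with $|B|<K$, let

$$h_B=\big(x_B\,q(s-|B|)\big)^2 .$$

The $h_B$ with $|B|=j$ sum to $D_j(s)$. Therefore

$$f=R(s)f+\sum_{|B|<K}h_Bf.\tag{3}$$

We treat the terms of (3) in turn.

**Case $B$ not deficient.** Here $h_Bf=h_B\big(a(B)-1+\sum_{j\in S\setminus B}a_jx_j\big)\succeq0$.

**Case $B$ deficient.** Since $h_B\,a^Tx\succeq0$, relation (2) gives

$$h_Bf\ \succeq\ -h_B\ \succeq\ -\Delta\,h_B\,x(S\setminus B).$$

For every $B$ with $|B|<k$, deficient or not, $h_B\,x(S\setminus B)=h_B\,(s-|B|)\succeq0$. These functions sum to $\Lambda(s)$. Combining the two cases,

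$$\sum_{|B|<K}h_Bf\ \succeq\ -\Delta\,\Lambda(s).$$

**The remaining term.** By Lemmas 4.3 and 4.4, $R(s)$ is a sum of squares of functions of degree at most $t-1$. Proposition 4.1(ii) then gives $R(s)f\succeq\theta(s-k)R(s)$.

Altogether $f\succeq P(s)$, where

$$P(s)=\theta(s-k)R(s)-\Delta\,\Lambda(s).$$

By Lemma 4.3, $P$ vanishes at $0,\dots,K-1$. On $[K,\nu]$ it is at least $\frac1{2k}-\frac1{4k}>0$. Its degree is at most $t-2$, so Lemma 4.4 gives $P(s)\succeq0$. Thus $f\in\mathcal C_t$. ■

### 4.4 Proof of Theorem 1.1(b)

If $k=n$, let $\mathcal W$ contain all functions; then $\mathcal R^1(\mathcal W,A)=conv(\mathcal F)$. Otherwise use the polynomial $q$ above with $\Delta=1$ and $K=k+1$. Put

$$d=\deg q,\qquad \beta=\sum_{j\le k}\binom nj,\qquad \epsilon=\frac1{2n\beta},\qquad \eta=\frac{\epsilon}{1+2^k\beta}.$$

Note that $\beta\le(en/k)^k=2^{O(\sqrt{kn})}$.

**Step 1: a sparse substitute for $q$.** Write $q(n\xi)=\sum_i\gamma_i\xi^i$. The roots are positive, so the signs alternate, and $W:=\sum_i|\gamma_i|=q(-n)\le6^d$.

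Each function $(x(E_n)/n)^i$ is an average of monomials. Hence $q(x(E_n))$ is the expectation of a random function of the form $\pm Wx_J$. Average $\lceil2(n+1)W^2/\eta^2\rceil$ independent samples. By Hoeffding's inequality and a union bound, some outcome $\hat q$ is within $\eta$ of $q(x(E_n))$ at all $2^n$ points.

By Möbius inversion, each coefficient of degree at most $k$ in $\hat q-q(x(E_n))$ has absolute value at most $2^k\eta$. Subtract these terms from $\hat q$, and call the result $\tilde q$. Then

$$\tilde q(x)=q(x(E_n))\ \text{ if } x(E_n)\le k,\qquad |\tilde q(x)-q(x(E_n))|\le\epsilon\ \text{ always}.\tag{4}$$

Let $\mathcal J$ consist of $\emptyset$ and the supports of the monomials of $\tilde q$. Let $\mathcal W$ be spanned by the monomials $x_{J\cup J'\cup B}$ with $J,J'\in\mathcal J$ and $|B|\le k$. There are $2^{O(\sqrt{kn})}$ of them, and they depend only on $n$ and $k$.

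**Step 2: the decomposition.** For deficient $B$, obtain $\tilde q_B$ from $\tilde q$ by setting all variables outside $S\setminus B$ to zero. Put

$$F_B=(1-a(B))\;x_B\;\tilde q_B^{\,2}\;\big(x(S\setminus B)-1\big)\ \in\ \mathcal W.$$

This is nonnegative at every 0-1 point satisfying the row in Proposition 4.1(i). By Lemma 3.1, it remains to check that $f\ge\sum_BF_B$ on $\{0,1\}^n$.

If $s\le k$, then (4) shows that $x_B\tilde q_B^{\,2}=\delta_B$. Hence $\sum_BF_B=\min\{f,0\}$.

If $s\ge k+1$, then $f\ge1/k$ by Proposition 4.1(ii). By (4) and Lemma 4.3,

$$\sum_BF_B\le\sum_{j<k}\binom sj(s-j)\big(2q(s-j)^2+2\epsilon^2\big)\le\frac1{2k}+2\epsilon^2n\beta\le\frac1k .\qquad ■$$

## 5 Lower bounds

### 5.1 Two lemmas

A proof of $x(S)\ge k$ must single out the points with $x(S)=k-1$, in the following sense.

**Lemma 5.1** *Suppose that $\mathcal R^r(\mathcal W,\mathrm{Th}(S,k))$ satisfies $x(S)\ge k$. Let $\mathcal W'$ be the span of the functions $x_JF$, with $|J|\le r(k-1)$ and $F\in\mathcal W$. Then some $G_S\in\mathcal W'$ satisfies*

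$$\begin{cases}G_S(x)=0&\text{if } x(S)\le k-2,\\ G_S(x)\le-1&\text{if } x(S)=k-1,\\ 0\le G_S(x)\le x(S)-k&\text{if } x(S)\ge k.\end{cases}\tag{5}$$

*Proof.* Write $x(S)-k=\sum_IF_I$ as in Lemma 3.1, indexing the rows by the sets $T$. Put

$$\chi_I=1-\prod_{T\in I}(1-x_T),\qquad G_S=\sum_I\chi_IF_I .$$

If $x(S)\le k-2$, every $\chi_I$ is zero.

If $x(S)=k-1$, then $x$ violates exactly one row, and $\chi_I(x)=1$ precisely when $I$ contains that row. The omitted terms $F_I(x)$ are nonnegative, so $G_S(x)\le-1$.

If $x(S)\ge k$, all the $F_I(x)$ are nonnegative, and $G_S(x)$ is the sum of some of them. ■

Let $c=\min\{1/2,\kappa/12\}$, with $\kappa$ from Theorem 2.1.

**Lemma 5.2** *Let $2\le k\le c^2N$ and $d=\lfloor c\sqrt{kN}\rfloor$. There is $\psi:\{0,\dots,N\}\to\mathbb R$ such that*

*(i) $\sum_s\psi(s)\gamma(s)=0$ for every polynomial $\gamma$ of degree at most $d$;*

*(ii) $\psi(k-1)=-1$ and $\sum_{s>k}(s-k)|\psi(s)|\le1/2$;*

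*(iii) $\|\psi\|_1\le2^k\binom Nk$.*

*Proof.* Note that $k\le d$ and $k\le N/2$. Let $Z=\{0,\dots,k\}\setminus\{k-1\}$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ that vanish on $Z$. We claim that, with $s$ ranging over integers,

$$|\gamma(k-1)|\le\frac12\max_{k<s\le N}\frac{|\gamma(s)|}{s-k}\qquad(\gamma\in\mathcal P).\tag{6}$$

Suppose $\gamma$ violates (6). The polynomial $\rho(s)=\gamma(s)/(s-k)$ vanishes at $0,\dots,k-2$, and $|\rho(s)|<2|\rho(k-1)|$ for $k<s\le N$. Let $M$ be the maximum of $|\rho|$ on $\{0,\dots,N\}$. Then $|\rho(\ell')|\ge M/2$ for some $\ell'\in\{k-1,k\}$.

Apply Theorem 2.1 to $1-(1-\rho^2/M^2)^4$, with $\ell=k-2$. It gives $8d\ge\kappa\sqrt{kN/2}$, contrary to the choice of $c$. This proves (6).

By (6) and the Hahn-Banach theorem, there are numbers $\psi(s)$, $s>k$, obeying the bound in (ii), such that $\gamma(k-1)=\sum_{s>k}\psi(s)\gamma(s)$ on $\mathcal P$. Set $\psi(k-1)=-1$.

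For $i\in Z$, let $\ell_i$ be the polynomial of degree $k$ that is 1 at $i$ and 0 on the rest of $\{0,\dots,k\}$. Set

$$\psi(i)=-\sum_{s>k}\psi(s)\ell_i(s).$$

Now $\psi$ annihilates $\mathcal P$ and each $\ell_i$, which proves (i). For integers $k<s\le N$,

$$|\ell_i(s)|=\binom si\binom{s-i-1}{k-i}\le\binom Nk\binom ki .$$

Hence $\|\psi\|_1\le\frac32+2^{k-1}\binom Nk$, which gives (iii). ■

We use the two lemmas together as follows. Let $|S|=N$. For each $s$, let $\gamma(s)$ be the average of $G_S$ over any nonempty collection of points with $x(S)=s$. Put $\alpha=-\gamma(k-1)\ge1$. By (5) and (ii),

$$\sum_s\psi(s)\gamma(s)\ \ge\ \alpha-\frac12\ \ge\ \frac\alpha2 .\tag{7}$$

### 5.2 Proof of the lower bound in Theorem 1.2

**Dependence on $k$.** Let $2\le k\le c^2n/4$, and suppose level $t$ proves $x(E_n)\ge k$ from $\mathrm{Th}(E_n,k)$. Let $\mathcal W$ consist of the functions of degree at most $2t+2$. Every functional admitted by $\mathcal R^1(\mathcal W,\mathrm{Th}(E_n,k))$ satisfies the Lasserre conditions. Thus Lemma 5.1 gives a function $G_{E_n}$ of degree at most $2t+k+1$.

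Its average over the points of weight $s$ is a polynomial of no greater degree. By (7) and Lemma 5.2(i), with $N=n$,

$$2t+k+1>\lfloor c\sqrt{kn}\rfloor .$$

Since $k\le\frac c2\sqrt{kn}$, we obtain $t=\Omega(\sqrt{kn})$. The case $k=2$ is the full circulant. For larger $k$, the example of pitch $\lfloor c^2n/4\rfloor$ gives $t=\Omega(n)$.

**Dependence on $\Delta$.** Here we follow [K19]. Let $\Delta\ge2$ and $s=x(E_n)$. Take the single constraint $\Delta s\ge1$, and suppose level $t$ proves the pitch-1 inequality $s\ge1$.

The nonnegative functions of degree at most $2t$ form a polyhedral cone. Suppose a probability measure has $\mathbb E[\sigma\cdot(\Delta s-1)]\ge0$ for every $\sigma$ in this cone. Then it satisfies the Lasserre conditions, so $\mathbb E[s]\ge1$. By Farkas' lemma, some $\sigma$ in the cone satisfies

$$s-1\ge\sigma\cdot(\Delta s-1)\qquad\text{on }\{0,1\}^n.$$

Thus $\sigma(0)\ge1$, and $0\le\sigma\le1/\Delta$ elsewhere. Apply Theorem 2.2 to $(\sigma/\sigma(0))^2$, with $\epsilon=\max\{\Delta^{-2},2^{-n}\}$. We get $t=\Omega(\min\{n,\sqrt{n\log\Delta}\})$.

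Taking the larger of the applicable bounds completes the proof. ■

### 5.3 Proof of Theorem 1.1(a)

An arbitrary lifting has no degree bound. We show instead that the functions $G_S$, for different sets $S$, span a large space. The values of $G_S$ at $x(S)=k-1$ may be arbitrarily negative, so some care with norms is needed.

Assume first that $2\le k\le\delta n$, where $\delta>0$ is small in terms of $r$. Let $N=\lfloor n/4\rfloor$, and take $d,\psi$ from Lemma 5.2. Put $\beta=\sum_{j\le rk}\binom nj$.

**Step 1: two matrices.** Label $4N$ of the indices by triples $(i,v,w)\in E_N\times\{1,2\}\times\{0,1\}$. For $y\in\{0,1\}^{E_N\times\{1,2\}}$, define the point $x^y$ by

$$x^y_{(i,v,w)}=y_{i,v}\oplus w,$$

with any remaining coordinates zero. Consider the $4^N$ sets $S=\{(i,v_i,w_i):i\in E_N\}$. For each of them, the restriction $x^y|_S$ takes every value in $\{0,1\}^N$ exactly $2^N$ times as $y$ varies.

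Let $\alpha_S\ge1$ be the average of $-G_S(x^y)$ over those $y$ with $x^y(S)=k-1$. For $z\in\{0,1\}^N$ of weight $s$, put $\Psi(z)=\psi(s)/\binom Ns$. Define the $4^N\times4^N$ matrices

$$\Gamma[S,y]=G_S(x^y)/\alpha_S,\qquad \Pi[S,y]=\Psi(x^y|_S).$$

All the $G_S$ lie in $\mathcal W'$, so $\operatorname{rank}\Gamma\le\beta\dim\mathcal W$. By (7), each row contributes at least $2^N/2$ to the entrywise inner product. Hence

$$\langle\Pi,\Gamma\rangle\ge 8^N/2.\tag{8}$$

**Step 2: the Frobenius norm of $\Gamma$.** In row $S$, the entries with $x^y(S)=k-1$ have absolute values summing to $2^N\binom N{k-1}$. This also bounds their Euclidean norm. The other entries, at most $4^N$ in number, have absolute value at most $N$. Each row therefore has norm at most $2^N\big(\binom N{k-1}+N\big)$, and

$$\|\Gamma\|_F\le2\cdot4^N\beta.\tag{9}$$

**Step 3: the spectral norm of $\Pi$.** Expand $\Psi(z)=\sum_{J\subseteq E_N}\hat\Psi(J)(-1)^{z(J)}$. Then $|\hat\Psi(J)|\le2^{-N}\|\psi\|_1$. Averaging over points of equal weight and using Lemma 5.2(i), we get $\hat\Psi(J)=0$ for $|J|\le d$.

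Summing over $w_1,\dots,w_N$ gives

$$(\Pi^T\Pi)[y,y']=2^N\sum_{v\in\{1,2\}^N}\ \sum_J\hat\Psi(J)^2\prod_{i\in J}(-1)^{y_{i,v_i}+y'_{i,v_i}}.$$

So $\Pi^T\Pi$ is diagonal in the basis of characters. Each character that appears arises from $2^{N-|J|}$ choices of $v$, and has squared norm $4^N$. The nonzero eigenvalues thus have the form $2^{4N-|J|}\hat\Psi(J)^2$, and

$$\|\Pi\|\le2^{N-d/2}\|\psi\|_1\le2^{N-d/2+k}\beta.\tag{10}$$

**Conclusion.** Insert (8)–(10) into $\langle\Pi,\Gamma\rangle\le\|\Pi\|\,\|\Gamma\|_F\sqrt{\operatorname{rank}\Gamma}$. This yields

$$\log\dim\mathcal W\ \ge\ d-2k-4-5\log\beta .$$

Here $d=\Omega(\sqrt{kn})$ and $\log\beta\le rk\log(en/k)$. The ratio of $k\log(en/k)$ to $\sqrt{kn}$ tends to zero with $k/n$. So for small enough $\delta$, the right-hand side is at least $d/2$.

If $k>\delta n\ge2$, apply this bound with $\lfloor\delta n\rfloor\ge\delta k/2$ in place of $k$. If $\delta n<2$, then $n$ is bounded in terms of $r$, and $\dim\mathcal W\ge2$ suffices after decreasing $c_r$. ■

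### 5.4 Further remarks

For a covering problem, add to the continuous relaxation all valid inequalities of pitch at most $\lceil\ell/\ln(1+\epsilon)\rceil$. By [BZ06, Lemma 2.1], the resulting bound for any nonnegative objective is at least $1/(1+\epsilon)$ times that of the $\ell$-th Chvátal-Gomory closure. Theorem 1.2 therefore gives:

**Corollary 5.3** *Let $\ell\ge1$ and $0<\epsilon\le1$. For every covering problem and every nonnegative objective, the Lasserre bound at level $O\big(\sqrt{n(\ell/\epsilon+\log\Delta)}\big)$ is at least $1/(1+\epsilon)$ times the bound from the $\ell$-th Chvátal-Gomory closure.* ■

**Comment 5.4** The upper bound extends beyond covering. Let $Ax\ge b$ be any integral system with $|A_{ij}|\le\Delta$. Suppose that its 0-1 solutions meet every $k$-dimensional face of the cube, where $1\le k\le n$. In the terminology of [BFHW18], they have *notch* at most $k$. Then Lasserre level $O(\sqrt{n(k+\log\Delta)})$ gives the integer hull.

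Indeed, after complementing variables, any valid inequality not implied by the bounds reads $a^Tx\ge1$ with $a\ge0$. Its $k$ smallest coefficients, zeros included, sum to at least 1. Run Section 4.3 with $S=E_n$. Proposition 4.1(i) now holds on the face $x_B=1$. This is enough, because (2) is used only with multipliers that vanish off that face.

## 6 Future work

The lifting in Theorem 1.1(b) has fewer variables than the Lasserre procedure needs, but we have no compact description of the sets $\mathcal K_I$. It would be interesting to know whether a semidefinite procedure with fixed variables, and matrices of order $2^{O(\sqrt{kn})}$, can enforce pitch $k$.

We have not tried to optimize constants. In particular, we do not know whether the Lasserre rank of the full-circulant inequality, divided by $\sqrt n$, converges.
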